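# FEATURE SPARSITY VIA THE CAUCHY–BINET FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Feature Sparsity via Margin Maximization* (Anonymous, 2026) gives the exact maximum margin of interference-free product networks on modular addition and describes the networks that attain it. Its difficult step is a sharp lower bound on the cost of one frequency. The existing arguments for that bound use either an integral transform of a determinant inequality or Rotfel'd's inequality for singular values.

We prove the bound by one chain of inequalities, using only the Cauchy–Binet formula and AM–GM. The same chain gives the equality case. The result is a short, self-contained proof of the whole theorem. Separately, a pigeonhole argument recovers the logarithmic scaling laws of the same paper without Bessel functions.

## 1 INTRODUCTION

Morwani et al. (2024) and Li et al. (2025) showed that maximum-margin networks for modular addition use every frequency when the norm exponent $b$ equals the homogeneity degree $\nu$. Anonymous (2026, Thm. 8) treats product networks throughout $2\le b\le\nu$. Among interference-free networks, the maximum margin is an explicit multiple of the value of a budget-splitting problem. For $b<\nu$, every optimizer spreads each of its frequencies over exactly $\nu$ neurons.

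That theorem rests on the cost of cancelling interference (Anonymous, 2026, Lemma 7). We know of two arguments for this cost, both from that paper and both starting from a triangular matrix $H$.

The first expands $\det(\mathrm{Id}+tH)$ by Sylvester's identity and principal minors, then applies Hadamard's inequality to each minor. It integrates the logarithm of the result against $t^{-1-b/\nu}\,dt$, and settles equality by comparing the roots and coefficients of two polynomials. The second is a remark invoking Rotfel'd's inequality (see Thompson, 1976). It leaves the work to a theorem on singular values of matrix sums and, as given, yields no equality case.

We need only $\det H$. Its Cauchy–Binet expansion is dominated, term by term, by that of a positive semidefinite matrix whose trace is the cost being bounded.

This paper gives:

- A direct proof of the cost bound and its equality case, with no integration, Hadamard inequality or singular-value inequality (Lemma 4).
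- A complete proof of the main theorem, with its original hypotheses and conclusions (Theorem 5).
- A shorter proof of the logarithmic scaling laws, with constants at least as good (Theorem 7). The main theorem does not depend on this part.

## 2 PRELIMINARIES

Fix an odd prime $p$, a number of operands $n\ge1$, and $2\le b\le\nu:=n+1$. Put

$$s:=\nu/b,\qquad B_p:=2(2p\nu)^{-\nu/2},\qquad Q:=\nu^{1-s}B_p .$$

**Modular addition.** An input $x=(a_1,\dots,a_n)\in\mathbb Z_p^n$ has label $\sigma(x):=a_1+\dots+a_n$. A *product network* $\theta$ of width $m$ has neurons $\omega_i=(u_{i1},\dots,u_{in},w_i)\in(\mathbb R^p)^\nu$. Its logits and its norm are

$$f(\theta,x)[c]:=\sum_{i=1}^m w_i(c)\prod_{t=1}^n u_{it}(a_t),\qquad \|\theta\|_{2,b}:=\Big(\sum_i\|\omega_i\|_2^b\Big)^{1/b}.$$

**Fourier transform.** Let $\rho:=e^{2\pi\mathrm i/p}$, $\hat v(j):=\sum_a v(a)\rho^{-ja}$ and $F:=\{1,\dots,\frac{p-1}2\}$. A real vector has $\hat v(-j)=\overline{\hat v(j)}$, so Parseval's identity gives $\frac2p\sum_{j\in F}|\hat v(j)|^2\le\|v\|_2^2$. For $j\in F$ set

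$$\beta_{ij}:=2p^{-\nu}\,\overline{\hat w_i(j)}\prod_{t=1}^n\hat u_{it}(j),\qquad \beta_j:=\sum_i\beta_{ij},\qquad A_j:=|\beta_j| .$$

Neuron $i$ *carries* $j$ if $\beta_{ij}\ne0$. The network *uses* $j$ if the *amplitude* $A_j$ is positive.

**Determinants.** For $v_1,\dots,v_m\in\mathbb C^\nu$ and $d_1,\dots,d_m\in\mathbb C$, the Cauchy–Binet formula (Horn & Johnson, 2012, Ch. 0) reads

$$\det\Big(\sum_i d_i\,v_iv_i^*\Big)=\sum_{I}D_I\prod_{i\in I}d_i,\qquad D_I:=\big|\det(v_i)_{i\in I}\big|^2. \tag{1}$$

Here $I$ runs over the $\nu$-element subsets of $\{1,\dots,m\}$.

## 3 THEORETICAL APPROACH

**Maximum margin.** The margin of a network is

$$h(\theta):=\min_x\ \min_{\delta\ne0}\ \big(f(\theta,x)[\sigma(x)]-f(\theta,x)[\sigma(x)-\delta]\big).$$

We maximize $h$ subject to $\|\theta\|_{2,b}\le1$. By homogeneity, this amounts to maximizing $h(\theta)/\|\theta\|_{2,b}^\nu$.

The two reductions in this section follow Anonymous (2026, Lemma 2 and App. C), who build on Morwani et al. (2024). We include their proofs.

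### 3.1 FROM MARGINS TO AMPLITUDES

For $y\in\mathbb R^F_{\ge0}$, define the *worst coverage*

$$G(y):=\min_{\delta\ne0}\sum_{j\in F}y_j\,\kappa_j(\delta),\qquad \kappa_j(\delta):=1-\cos(2\pi j\delta/p).$$

**Lemma 1** (averaging). *Every network satisfies $h(\theta)\le G(A)$.*

*Proof.* Substitute $w_i(c)=p^{-1}\sum_{j\in\mathbb Z_p}\overline{\hat w_i(j)}\rho^{-jc}$ into the logits and average over the independent uniform operands:

$$\eta(\delta):=\mathbb E_x\, f(\theta,x)[\sigma(x)-\delta]=\text{const}+\sum_{j\in F}\mathrm{Re}\big(\beta_j\rho^{j\delta}\big).$$

For $\delta\ne0$, both $\eta(0)-\eta(\delta)$ and $\eta(0)-\eta(-\delta)$ are at least $h(\theta)$. Their mean is $\sum_j\mathrm{Re}(\beta_j)\kappa_j(\delta)\le\sum_jA_j\kappa_j(\delta)$. □

### 3.2 FROM THE NORM TO A BUDGET

Define the *price* paid by neuron $i$ for frequency $j$, and the total price of $j$, by

$$P_{ij}:=\big(|\beta_{ij}|/B_p\big)^{1/s},\qquad P_j:=\sum_iP_{ij}.$$

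**Lemma 2** (budget). *Every network satisfies $\sum_{j\in F}P_j\le\|\theta\|_{2,b}^b$.*

*Proof.* Let $E_{ij}:=\frac2p\big(|\hat w_i(j)|^2+\sum_t|\hat u_{it}(j)|^2\big)$. By AM–GM,

$$|\beta_{ij}|\le2p^{-\nu}\Big(\frac{pE_{ij}}{2\nu}\Big)^{\nu/2}=B_pE_{ij}^{\nu/2},$$

so $P_{ij}\le E_{ij}^{b/2}$. Using $b/2\ge1$ and then Parseval, $\sum_jP_{ij}\le\big(\sum_jE_{ij}\big)^{b/2}\le\|\omega_i\|_2^b$. Sum over $i$. □

Call $y\in\mathbb R^F_{\ge0}$ *feasible* if $\sum_jy_j^{1/s}\le1$. The budget-splitting problem is

$$\Gamma_s(p):=\max\{G(y):y\text{ feasible}\}. \tag{2}$$

The maximum exists by compactness. It is positive because $\kappa_j(\delta)>0$ for all $j\in F$ and $\delta\ne0$. Hence every maximizer has $\sum_jy_j^{1/s}=1$, since otherwise it could be scaled up.

## 4 MODULAR ADDITION

**Interference.** The Fourier transform of the logit table at the mode $(k_1,\dots,k_n;l)$ is $\sum_i\hat w_i(l)\prod_t\hat u_{it}(k_t)$.

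**Definition 3** (Anonymous, 2026, Def. 5). A network is *interference-free* if, for each $j\in F$, this transform vanishes at all modes $(\pm j,\dots,\pm j;-j)$ other than $(j,\dots,j;-j)$.

Since the weights are real, $\hat u_{it}(-j)=\xi_{itj}\,\hat u_{it}(j)$ with $|\xi_{itj}|=1$; take $\xi_{itj}=1$ when $\hat u_{it}(j)=0$. The definition therefore says that

$$\sum_i\beta_{ij}\prod_{t\in T}\xi_{itj}=0\qquad\text{for all }j\in F\text{ and }\emptyset\ne T\subseteq\{1,\dots,n\}. \tag{3}$$

The *chain vector* of neuron $i$ at frequency $j$ is

$$v_{ij}:=(1,\ \xi_{i1j},\ \xi_{i1j}\xi_{i2j},\ \dots,\ \xi_{i1j}\cdots\xi_{inj})\in\mathbb C^\nu .$$

Its coordinates are indexed by $0,\dots,n$, and $\|v_{ij}\|_2^2=\nu$.

**Lemma 4** (cost of a frequency). *In an interference-free network, $A_j\le Q\,P_j^s$ for every $j\in F$. If $s>1$ and $A_j=Q\,P_j^s>0$, then exactly $\nu$ neurons carry $j$, each has $|\beta_{ij}|=A_j/\nu$, and their chain vectors are pairwise orthogonal.*

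*Proof.* Drop the index $j$. If $P=0$, every $\beta_i$ vanishes. Otherwise put $q_i:=\nu P_i/P$ and $\mu:=B_p(P/\nu)^s$. Then $\sum_iq_i=\nu$ and $|\beta_i|=\mu q_i^s$, and the claim is $A\le\nu\mu$. We compare

$$H:=\sum_i\beta_i\,v_iv_i^*\qquad\text{with}\qquad M:=\sum_iq_i\,v_iv_i^* .$$

For $t\ge t'$, the $(t,t')$ entry of $H$ is $\sum_i\beta_i\prod_{t'<k\le t}\xi_{ik}$. By (3), $H$ is triangular with constant diagonal $\beta$, so $|\det H|=A^\nu$. The matrix $M$ is positive semidefinite with trace $\nu^2$.

For $|I|=\nu$, AM–GM gives $q_I:=\prod_{i\in I}q_i\le1$, and hence $q_I^s\le q_I$. Apply (1) to $H$ and to $M$, and AM–GM to the eigenvalues of $M$:

$$\Big(\frac A\mu\Big)^{\nu}\ \le\ \sum_ID_I\,q_I^{\,s}\ \le\ \sum_ID_I\,q_I\ =\ \det M\ \le\ \Big(\frac{\operatorname{tr}M}{\nu}\Big)^{\nu}=\nu^\nu. \tag{4}$$

This proves the bound.

Now suppose $s>1$ and $A=\nu\mu$, so that every step of (4) is tight. Choose $I$ with $D_Iq_I>0$. The second step forces $q_I^s=q_I$, so $q_I=1$. By the equality case of AM–GM, $q_i=1$ on $I$ and $q_i=0$ elsewhere. Thus exactly the neurons in $I$ carry the frequency, each with $|\beta_i|=\mu=A/\nu$.

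Finally, $M=VV^*$ for the square matrix $V:=(v_i)_{i\in I}$. Tightness of the last inequality makes every eigenvalue of $M$ equal to $\nu$. So $V/\sqrt\nu$ is unitary, and the columns of $V$ are orthogonal. □

The statement of Lemma 4, the chain vectors and the triangular matrix $H$ are due to Anonymous (2026, Lemmas 7 and 15). The expansion of $\det H$ is the $t^\nu$ coefficient of their equation 4. Pairing Cauchy–Binet with AM–GM is a standard technique, seen in Barthe's proof of Ball's determinant inequality (Barthe, 1998, Prop. 9) and in Nikolov (2015, Sec. 3).

Our contribution is the middle of (4). We keep the weights $D_I$, lower the exponent from $s$ to $1$, and sum back to a second determinant. This one step handles the fractional power and also forces the count of $\nu$ neurons.

**Theorem 5** (Anonymous, 2026, Thm. 8). *Let $2\le b\le\nu$, let $y^*$ maximize (2), and let $m\ge\nu|\mathrm{spt}(y^*)|$. Among interference-free product networks of width $m$, the maximum $L_{2,b}$-margin is*

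$$\gamma^*_{b,\mathrm{IF}}=Q\,\Gamma_s(p)=\nu^{-(\nu-b)/b}\,B_p\,\Gamma_{\nu/b}(p).$$

*If $b<\nu$, every interference-free network attaining this value has the following properties.*

1. *Its amplitude vector is proportional to some maximizer $y^\star$ of (2). In particular, it uses exactly $|\mathrm{spt}(y^\star)|$ frequencies.*
2. *Each used frequency $j$ is carried by exactly $\nu$ neurons, which have $|\beta_{ij}|=A_j/\nu$ and pairwise orthogonal chain vectors. Unused frequencies are carried by no neuron.*

*Proof.* Let $\theta$ be interference-free with $\|\theta\|_{2,b}\le1$, and put $y:=A/Q$. Lemmas 4 and 2 give

$$\sum_jy_j^{1/s}\le\sum_jP_j\le1, \tag{5}$$

where the first inequality holds term by term. So $y$ is feasible, and Lemma 1 gives $h(\theta)\le Q\,G(y)\le Q\,\Gamma_s(p)$. Proposition 6 below, applied to $y^*$, attains this value.

If $\theta$ attains it, then $y$ is a maximizer, which is property 1. A maximizer spends its whole budget, so (5) is tight and $A_j=Q\,P_j^s$ for every $j$. Where $A_j=0$, this gives $P_j=0$, so no neuron carries $j$. Where $A_j>0$, the equality case of Lemma 4 applies because $b<\nu$ means $s>1$. This is property 2. □

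**Proposition 6** (attainment). *For every feasible $y$ and every $m\ge\nu|\mathrm{spt}(y)|$, some interference-free network of width $m$ has $\|\theta\|_{2,b}\le1$ and $h(\theta)=Q\,G(y)$.*

*Proof.* Let $\zeta:=e^{2\pi\mathrm i/\nu}$. For real $\vartheta_0,\dots,\vartheta_n$, multiplying each of the $\nu$ cosines below by $e^{\pi\mathrm il/\nu}$ shows that

$$(-1)^l\prod_{t=0}^n2\cos\Big(\vartheta_t+\frac{\pi l}\nu\Big)=\prod_{t=0}^n\big(e^{-\mathrm i\vartheta_t}+\zeta^le^{\mathrm i\vartheta_t}\big).$$

The right side is a polynomial of degree $\nu$ in $\zeta^l$. Summing over $l=0,\dots,n$ keeps only its constant and leading terms, and gives $2\nu\cos(\vartheta_0+\dots+\vartheta_n)$.

For each $j\in\mathrm{spt}(y)$, take the $\nu$ neurons

$$u_t(a)=\lambda_j\cos\Big(\frac{2\pi ja}p+\frac{\pi l}\nu\Big),\qquad w(c)=(-1)^l\lambda_j\cos\Big(-\frac{2\pi jc}p+\frac{\pi l}\nu\Big),\qquad l=0,\dots,n.$$

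Each has norm $R_j=\lambda_j\sqrt{\nu p/2}$. By the identity, their logits add up to $\cos(2\pi j(\sigma(x)-c)/p)$ times $\nu2^{-n}\lambda_j^\nu=\nu B_pR_j^\nu$.

Choose $\lambda_j>0$ so that $R_j^b=y_j^{1/s}/\nu$, and set any remaining neurons to zero. Then $\|\theta\|_{2,b}^b=\sum_jy_j^{1/s}\le1$ and

$$f(\theta,x)[c]=Q\sum_jy_j\cos\big(2\pi j(\sigma(x)-c)/p\big).$$

This table has margin $Q\,G(y)$. Its transform is supported on the modes $\pm(j,\dots,j;-j)$, so it is interference-free. □

These are the blocks of Anonymous (2026, Prop. 9), written so that all $\nu$ factors play the same role. That paper traces the identity to Mohlenkamp & Monzón (2005). The block for $\nu=3$ appears in Tian (2025). The proof of the main theorem is now complete.

**Logarithmic scaling.** The dependence of the optimum on $p$ also has a short proof.

**Theorem 7** (logarithmic scaling). *Let $s>1$ and $L:=\lceil8\ln p\rceil$, so that $L\le9\ln p$.*

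1. *The value of (2) satisfies $\frac12L^{1-s}\le\Gamma_s(p)\le2\pi s^{s-1}(\ln p)^{1-s}$.*
2. *Every maximizer $y$ has $y_j^{1/s}\ge4^{-1/(s-1)}/L$ on its support, and*
$$\frac{\ln p}{2s\ln(13s)}\le|\mathrm{spt}(y)|\le4^{1/(s-1)}L.$$
3. *For $2\le b<\nu$ and $m\ge\nu L$, the maximum margin over all product networks of width $m$ lies between $\frac12QL^{1-s}$ and $B_p\Gamma_s(p)$. It is therefore $\Theta_{\nu,b}\big(p^{-\nu/2}(\ln p)^{1-\nu/b}\big)$, uniformly in $m$.*

*(Proof: Appendix A.)*

This contains Theorems 10 and 11 of Anonymous (2026). Indeed, with their constant $a_s=3+s/2$, we have $2\pi s^{s-1}\le\frac32(2a_s)^s$ and $2s\ln(13s)\le2s(s+2)\le8a_s^2$.

We keep their random construction, which goes back to Alon & Roichman (1994), and their deletion argument. We replace their Bessel-function estimates by the pigeonhole argument behind Minkowski's linear-forms theorem (Cassels, 1959). They mention that argument for supports of size $o(\log p)$, and Wang & Ye (2025, Prop. 4.5) prove a related bound with one scale per frequency. Our addition is a choice of radii that gives both the upper bound on $\Gamma_s(p)$ and the lower bound on the support.

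## 5 DISCUSSION

Chain (4) gives one reason for each part of the structure theorem. Fewer than $\nu$ neurons leave $H$ singular, so they cannot produce a clean frequency. More than $\nu$ neurons, or unequal ones, make every $q_I$ smaller than one, which loses amplitude when $s>1$. With $\nu$ equal neurons, non-orthogonal chain vectors lower $\det M$ at fixed trace.

**Limitations.** Theorem 5 is a known statement with a new proof of its central step; the surrounding reductions are the earlier ones, condensed. We do not settle whether interference can increase the margin (Anonymous, 2026, Conjecture 20), and we make no claim about the solutions found by gradient descent.

## APPENDIX

## A PROOF OF THEOREM 7

**Lower bound on $\Gamma_s(p)$.** Choose $J_1,\dots,J_L\in F$ independently and uniformly. For fixed $\delta\ne0$, the variables $\kappa_{J_l}(\delta)$ lie in $[0,2]$ and have mean $p/(p-1)>1$.

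By Hoeffding (1963, Thm. 2), a sum of $L$ independent variables in $[0,2]$ falls at least $\tau$ below its mean with probability at most $e^{-\tau^2/(2L)}$. So $\sum_l\kappa_{J_l}(\delta)<L/2$ has probability at most $e^{-L/8}\le1/p$. There are only $p-1$ offsets, so some choice has all these sums at least $L/2$.

Let $N_j$ be the number of times $j$ was chosen, and set $y_j:=N_jL^{-s}$. Since $N_j^{1/s}\le N_j$, this $y$ is feasible. It has at most $L$ non-zero entries, and $G(y)\ge\frac12L^{1-s}$.

**Upper bound on $\Gamma_s(p)$.** Let $y$ be a maximizer, with support $S$ of size $K$. For $j\in S$ put

$$z_j:=y_j^{1/s},\qquad \varepsilon_j:=p^{-(z_j+1/K)/2}<1 .$$

As $\sum_jz_j=1$, the closed box $\prod_{j\in S}[0,\varepsilon_j]$ has volume $1/p$ in the torus $(\mathbb R/\mathbb Z)^S$. Consider its $p$ translates by $(ja/p)_{j\in S}$, for $a\in\mathbb Z_p$. If they were disjoint, their complement would be an open set of volume zero, hence empty. They would then partition a connected space into $p$ closed sets, which is impossible.

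So two translates meet. The difference $\delta\ne0$ of their indices puts each $j\delta/p$ within $\varepsilon_j$ of an integer, and thus $\kappa_j(\delta)\le2\pi\varepsilon_j$. Therefore

$$\Gamma_s(p)\le2\pi\,p^{-1/(2K)}\sum_{j\in S}z_j\cdot z_j^{s-1}p^{-z_j/2}\le2\pi\,p^{-1/(2K)}\Big(\frac{s}{\ln p}\Big)^{s-1}, \tag{6}$$

because $\max_{z\ge0}z^{s-1}p^{-z/2}=\big(2(s-1)/(e\ln p)\big)^{s-1}$. Dropping the factor $p^{-1/(2K)}$ completes part 1.

**Number of frequencies.** Combining (6) with $\Gamma_s(p)\ge\frac12(9\ln p)^{1-s}$ gives

$$p^{1/(2K)}\le4\pi(9s)^{s-1}\le(13s)^s,$$

which is the lower bound on $K$.

Next, fix $j\in S$ and replace $y_j$ by zero. This lowers $G$ by at most $2z_j^s$ and leaves a budget of $1-z_j$. By homogeneity,

$$\Gamma_s(p)-2z_j^s\le(1-z_j)^s\,\Gamma_s(p)\le(1-z_j)\,\Gamma_s(p).$$

Hence $z_j^{s-1}\ge\Gamma_s(p)/2\ge L^{1-s}/4$, that is, $z_j\ge4^{-1/(s-1)}/L$. Summing over $S$ gives $K\le4^{1/(s-1)}L$ and completes part 2.

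**Networks.** For the lower bound in part 3, apply Proposition 6 to the random allocation above. For the upper bound, any network satisfies

$$A_j\le\sum_i|\beta_{ij}|=B_p\sum_iP_{ij}^s\le B_pP_j^s .$$

If $\|\theta\|_{2,b}\le1$, Lemma 2 then makes $A/B_p$ feasible, and Lemma 1 gives $h(\theta)\le B_p\Gamma_s(p)$. □
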